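\documentclass{ifacconf}

\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[inline]{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of a Dynamic Event-Triggered Co-Design Condition for Difference-Algebraic Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the co-design theorem of Casas, Reis, Coutinho, Bessa and Ara\'ujo for the dynamic event-triggered control of discrete-time rational systems in difference-algebraic form. We evaluate the co-design matrix at one vector. The result is exactly the increment of the plant's quadratic function plus the trigger function. This scalar identity replaces the congruence transformation, the Schur complement and the block expansion of the original proof. One induction then gives local asymptotic stability and the same estimate of the region of attraction, with a geometric convergence rate in addition. We make explicit three conventions that the original statement needs: the decay parameter of the trigger lies in $(0,1)$, the multiplier inverted in the gain formulas is nonsingular, and the vertex inequalities are grouped separately in each scheduling variable. An example shows that the theorem fails if the originally printed index set is taken literally.
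\end{abstract}

\end{frontmatter}

\section{Introduction}

In event-triggered control (ETC), a measurement is sent to the controller only when an event-triggering mechanism (ETM) finds that the stored one is no longer adequate. A static ETM compares the sampling error with the state \citep{Tabuada2007}. The dynamic ETM of \citet{Girard2015} filters this comparison through a nonnegative internal variable, which is then added to the Lyapunov function of the plant. For discrete-time systems, see \citet{Hu2016}.

A rational plant can be written with matrices that are affine in the state, at the price of an auxiliary vector and an algebraic constraint. Such models lead to design conditions in the form of linear matrix inequalities (LMIs). \citet{Moreira2018} uses them for ETC in continuous time. Their discrete-time version is the difference-algebraic representation (DAR), whose stabilization is studied by \citet{Reis2022}.

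When a gain-scheduled controller is event-triggered, its gains depend on the stored state, whereas the plant matrices depend on the current one. \citet{Coutinho2022} cancel this mismatch by a term in the trigger function; see also \citet{Coutinho2021}. \citet{Casas2026} combine this cancellation with a dynamic ETM for DARs. Their Theorem~1 gives LMIs that produce the controller, the ETM and an estimate of the region of attraction.

Their proof is the only one we know of. It transforms a $7\times7$ block matrix by congruence, takes a Schur complement, and expands the result into a $4\times4$ block matrix. The ten distinct blocks of that matrix are then regrouped into the closed-loop equations. However, those equations can already be read in the third and fifth block rows of the initial matrix, so the expansion and the regrouping can both be avoided. On this basis, the present paper offers:
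\begin{enumerate*}[label=(\Roman*)]
\item a self-contained proof consisting of one scalar identity and one induction, with no intermediate block matrix;
\item a geometric convergence rate on the estimated region and well-posedness of the closed loop there, from the same argument;
\item a precise statement of the hypotheses, including $0<\lambda<1$ for the decay parameter, a nonsingular multiplier and a coordinatewise grouping of the vertex LMIs, with a counterexample to the literal reading of the printed grouping.
\end{enumerate*}
The controller, the ETM, the co-design matrix and the Lyapunov function are those of \citet{Casas2026}.

Section~\ref{sec:problem} describes the closed loop. Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:numerical} contains the counterexample, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation}. We write $\mathbb{B}=\{0,1\}$ and $\He(M)=M+M^\top$. Multi-indices in $\mathbb{B}^r$ are added entrywise as integers. A tuple of vectors stands for the column obtained by stacking them, and $\ast$ marks a block determined by symmetry. Matrix inequalities refer to definiteness. When the time index is dropped, the subscript $+$ denotes the next value.

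\section{Problem formulation}\label{sec:problem}

The plant has state $x\in\mathbb{R}^n$, input $u\in\mathbb{R}^m$ and vector of nonlinearities $\pi\in\mathbb{R}^p$. It is given by the DAR
\begin{equation}\label{eq:dar}
\begin{aligned}
x_+&=A_1(x)x+A_2(x)\pi+A_3(x)u,\\
0&=\Omega_1(x)x+\Omega_2(x)\pi+\Omega_3(x)u
\end{aligned}
\end{equation}
on the compact polyhedron
\[
\mathcal{D}_x=\{x\in\mathbb{R}^n: b_j^\top x\le1,\ j=1,\dots,h\}.
\]
The six matrices are affine in $x$, and $\Omega_2(x)$ is invertible on $\mathcal{D}_x$.

The state enters these matrices through affine scheduling variables $z_\ell(x)\in[z_\ell^0,z_\ell^1]$, $\ell=1,\dots,r$. For $\bi\in\mathbb{B}^r$, put
\begin{equation}\label{eq:weights}
w_\ell=\frac{z_\ell-z_\ell^0}{z_\ell^1-z_\ell^0},\qquad
\alpha_\bi=\prod_{\ell=1}^r w_\ell^{\,i_\ell}(1-w_\ell)^{1-i_\ell}.
\end{equation}
On $\mathcal{D}_x$, the weights $\alpha_\bi$ are continuous and nonnegative, and they sum to one. Each matrix $M(x)$ in \eqref{eq:dar} equals $\sum_\bi\alpha_\bi(x)M_\bi$, where the $M_\bi$ are its vertex values.

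Let $0=k_0<k_1<\cdots$ be the transmission instants. For $k_j\le k<k_{j+1}$, the controller holds $\hat x=x_{k_j}$ and $\hat\pi=\pi_{k_j}$ and applies
\begin{equation}\label{eq:control}
u=K(\hat x)\hat x+L(\hat x)\hat\pi,
\end{equation}
where $K=\sum_\bj\alpha_\bj K_\bj$ and $L=\sum_\bj\alpha_\bj L_\bj$. Set $e=\hat x-x$, $\delta=\hat\pi-\pi$ and $\zeta=(x,\pi,e,\delta)$. If the gains were scheduled on the current state, the input would be
\begin{equation}\label{eq:ubar}
\bar u=K(x)(x+e)+L(x)(\pi+\delta).
\end{equation}
Splitting $u$ as $\bar u+(u-\bar u)$ turns \eqref{eq:dar} into
\begin{equation}\label{eq:loop}
x_+=\varphi_1+\xi_1,\qquad 0=\varphi_2+\xi_2,
\end{equation}
where, with all matrices evaluated at $x$,
\begin{align*}
\varphi_1&=A_1x+A_2\pi+A_3\bar u, & \xi_1&=A_3(u-\bar u),\\
\varphi_2&=\Omega_1x+\Omega_2\pi+\Omega_3\bar u, & \xi_2&=\Omega_3(u-\bar u).
\end{align*}
These are the functions with the same names in \citet{Casas2026}. The problem is to choose the gains and the ETM so that the origin is asymptotically stable, and to find a set of initial states whose trajectories converge to it inside $\mathcal{D}_x$.

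\section{Main results}\label{sec:main}

We first recall the ETM and prove the one property of its transmission rule that is needed. We then state and prove the co-design theorem.

\subsection{Dynamic ETM}

Let $P,Q_x,Q_e,Q_\pi,Q_\delta$ be positive definite, let $Z\in\mathbb{R}^{p\times p}$, and write $V(x)=x^\top Px$. The trigger function is
\begin{align}
\Gamma(\zeta)&=x^\top Q_xx+\pi^\top Q_\pi\pi-e^\top Q_ee-\delta^\top Q_\delta\delta-\xi,\label{eq:gamma}\\
\xi&=2\varphi_1^\top P\xi_1+\xi_1^\top P\xi_1+2\pi^\top Z\xi_2.\label{eq:xi}
\end{align}
The transmission instants and the internal variable $\eta$ obey
\begin{align}
k_{j+1}&=\min\{k>k_j:\eta_k+\theta\Gamma(\zeta_k)<0\},\label{eq:etm}\\
\eta_{k+1}&=(1-\lambda)\eta_k+\Gamma(\zeta_k),\label{eq:eta}
\end{align}
with $\min\emptyset=\infty$. As usual, the test in \eqref{eq:etm} is made with the data held before the update. Everywhere else, $\zeta_k$ is the value after the decision, so $e=\delta=0$ at a transmission.

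The following observation is due to \citet{Girard2015} in continuous time. It is the one-step form of Lemma~1 of \citet{Casas2026}, who credit \citet{Hu2016}.

\begin{lemma}\label{lem:eta}
Let $0<\lambda<1$ and $\theta\ge1/(1-\lambda)$. If $\eta\ge0$, then $\eta_+\ge(1-\lambda-1/\theta)\eta\ge0$.
\end{lemma}
\begin{pf}
Without a transmission, $\Gamma\ge-\eta/\theta$ by \eqref{eq:etm}. With one, $e=\delta=0$ and $u=\bar u$, so $\xi=0$ and $\Gamma\ge0\ge-\eta/\theta$. Now use \eqref{eq:eta}.~\hfill$\blacksquare$
\end{pf}

\subsection{Co-design condition}

The decision variables are matrices $\tilde K_\bj\in\mathbb{R}^{m\times n}$ and $\tilde L_\bj\in\mathbb{R}^{m\times p}$ for $\bj\in\mathbb{B}^r$, a nonsingular $\tilde Z\in\mathbb{R}^{p\times p}$, and symmetric positive definite $X,\tilde Q_x,\tilde Q_e\in\mathbb{R}^{n\times n}$ and $\tilde Q_\pi,\tilde Q_\delta\in\mathbb{R}^{p\times p}$. They determine the design through
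\begin{equation}\label{eq:design}
\begin{aligned}
P&=X^{-1}, & Z&=\tilde Z^{-\top},\\
K_\bj&=\tilde K_\bj P, & L_\bj&=\tilde L_\bj Z^\top,\\
Q_e&=P\tilde Q_eP, & Q_\delta&=Z\tilde Q_\delta Z^\top,\\
Q_x&=\tilde Q_x^{-1}, & Q_\pi&=\tilde Q_\pi^{-1}.
\end{aligned}
\end{equation}
The co-design matrix $\Phi_{\bi\bj}$ is
\begin{equation}\label{eq:Phi}
\setlength{\arraycolsep}{2pt}
\begin{bmatrix}
-X&0&\Phi_{1,3}&0&\Phi_{1,5}&X&0\\
\ast&-\tilde Q_e&\tilde K_\bj^\top\Omega_{3\bi}^\top&0&\tilde K_\bj^\top A_{3\bi}^\top&0&0\\
\ast&\ast&\Phi_{3,3}&\Omega_{3\bi}\tilde L_\bj&\Phi_{3,5}&0&\tilde Z^\top\\
\ast&\ast&\ast&-\tilde Q_\delta&\tilde L_\bj^\top A_{3\bi}^\top&0&0\\
\ast&\ast&\ast&\ast&-X&0&0\\
\ast&\ast&\ast&\ast&\ast&-\tilde Q_x&0\\
\ast&\ast&\ast&\ast&\ast&\ast&-\tilde Q_\pi
\end{bmatrix},
\end{equation}
where
\begin{align*}
\Phi_{1,3}&=(\Omega_{1\bi}X+\Omega_{3\bi}\tilde K_\bj)^\top, &
\Phi_{1,5}&=(A_{1\bi}X+A_{3\bi}\tilde K_\bj)^\top,\\
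\Phi_{3,3}&=\He(\Omega_{2\bi}\tilde Z+\Omega_{3\bi}\tilde L_\bj), &
\Phi_{3,5}&=(A_{2\bi}\tilde Z+A_{3\bi}\tilde L_\bj)^\top.
\end{align*}
Put $\Phi(x)=\sum_{\bi,\bj}\alpha_\bi(x)\alpha_\bj(x)\Phi_{\bi\bj}$. Since the weights sum to one, $\Phi(x)$ is \eqref{eq:Phi} with the plant matrices evaluated at $x$, and with $\tilde K=K(x)X$ and $\tilde L=L(x)\tilde Z$ in place of $\tilde K_\bj$ and $\tilde L_\bj$. Finally, define
\begin{align*}
W(x,\eta)&=V(x)+\eta,\\
\mathcal{R}&=\{(x,\eta):\eta\ge0,\ W(x,\eta)\le1\}.
\end{align*}

\begin{theorem}\label{th:main}
Let $0<\lambda<1$ and $\theta\ge1/(1-\lambda)$. Suppose that decision variables as above satisfy
\begin{align}
\begin{bmatrix}1&b_j^\top X\\ \ast&X\end{bmatrix}&\ge0,\qquad j=1,\dots,h,\label{eq:lmi1}\\
\sum_{\bi+\bj=\mathbf{s}}\Phi_{\bi\bj}&<0,\qquad \mathbf{s}\in\{0,1,2\}^r.\label{eq:lmi2}
\end{align}
Close the loop of \eqref{eq:dar} with the controller \eqref{eq:control} and the ETM \eqref{eq:gamma}--\eqref{eq:eta} given by \eqref{eq:design}. Then $\mathcal{R}\subset\mathcal{D}_x\times\mathbb{R}_{\ge0}$, and there is $\varepsilon\in(0,\lambda]$ with the following property. For every $\eta_0\in[0,1)$ and every $x_0$ in
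\[
\mathcal{R}_0=\{x:V(x)\le1-\eta_0\},
\]
the trajectory is uniquely defined, stays in $\mathcal{R}$, and satisfies
\begin{equation}\label{eq:rate}
W(x_{k+1},\eta_{k+1})\le(1-\varepsilon)W(x_k,\eta_k),\qquad k\ge0.
\end{equation}
In particular, these trajectories converge to $(x,\eta)=(0,0)$, which is asymptotically stable with Lyapunov function $W$.

The same holds if \eqref{eq:lmi2} is replaced by any condition that implies $\Phi(x)<0$ on $\mathcal{D}_x$.
\end{theorem}

\begin{pf}
\emph{The LMIs.} The quadratic form of \eqref{eq:lmi1} at $(b_j^\top x,-Px)$ is $V(x)-(b_j^\top x)^2$. Hence $V(x)\le1$ implies $x\in\mathcal{D}_x$, which proves the inclusion.

By \eqref{eq:weights}, the product $\alpha_\bi\alpha_\bj$ depends on the indices only through $\bi+\bj$. For $x\in\mathcal{D}_x$, the matrix $\Phi(x)$ is therefore a combination of the sums in \eqref{eq:lmi2} with nonnegative coefficients, not all zero. So $\Phi(x)<0$, and this is our only use of \eqref{eq:lmi2}. By compactness, there is $\varepsilon\in(0,\lambda]$ such that
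\begin{equation}\label{eq:margin}
\Phi(x)\le-\varepsilon\diag(X,0,\dots,0),\qquad x\in\mathcal{D}_x.
\end{equation}

\emph{The identity.} Consider a closed-loop step from $x\in\mathcal{D}_x$, and let $v=(v_1,\dots,v_7)$ be
\[
v=(Px,\ Pe,\ Z^\top\pi,\ Z^\top\delta,\ P\varphi_1,\ Q_xx,\ Q_\pi\pi).
\]
By \eqref{eq:ubar} and \eqref{eq:design},
\[
Xv_1=x,\quad \tilde Zv_3=\pi,\quad \tilde K(v_1+v_2)+\tilde L(v_3+v_4)=\bar u.
\]
In $v^\top\Phi(x)v$, the terms containing $A_1,A_2,A_3$ thus add up to $2v_5^\top\varphi_1=2V(\varphi_1)$. Those containing $\Omega_1,\Omega_2,\Omega_3$ add up to $2v_3^\top\varphi_2=2\pi^\top Z\varphi_2$. Only the blocks $(1,6)$ and $(3,7)$, their transposes and six diagonal blocks remain, so
\begin{align*}
v^\top\Phi(x)v={}&2V(\varphi_1)+2\pi^\top Z\varphi_2+2x^\top Q_xx+2\pi^\top Q_\pi\pi\\
&-V(x)-e^\top Q_ee-\delta^\top Q_\delta\delta\\
&-V(\varphi_1)-x^\top Q_xx-\pi^\top Q_\pi\pi\\
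={}&V(\varphi_1)+2\pi^\top Z\varphi_2-V(x)+\Gamma+\xi.
\end{align*}
By \eqref{eq:loop} and \eqref{eq:xi}, $\xi=V(x_+)-V(\varphi_1)-2\pi^\top Z\varphi_2$. Therefore
\begin{equation}\label{eq:identity}
v^\top\Phi(x)v=V(x_+)-V(x)+\Gamma.
\end{equation}

\emph{The induction.} Suppose that $(x,\eta)\in\mathcal{R}$, as is true at $k=0$. Then $x\in\mathcal{D}_x$, and the algebraic equation determines $\pi$ uniquely. Indeed, the coefficient of $\pi$ is the invertible matrix $\Omega_2$ when the input is held. At a transmission it is $\Omega_2+\Omega_3L$, which is invertible because the $(3,3)$ block of $\Phi(x)$ is $\He((\Omega_2+\Omega_3L)\tilde Z)<0$.

Lemma~\ref{lem:eta} gives $\eta_+\ge0$. By \eqref{eq:eta}, \eqref{eq:identity} and \eqref{eq:margin},
\begin{align*}
W(x_+,\eta_+)&=V(x)+v^\top\Phi(x)v+(1-\lambda)\eta\\
&\le(1-\varepsilon)V(x)+(1-\lambda)\eta\\
&\le(1-\varepsilon)W(x,\eta).
\end{align*}
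Hence $(x_+,\eta_+)\in\mathcal{R}$, and \eqref{eq:rate} holds for all $k$. Thus $W(x_k,\eta_k)\le(1-\varepsilon)^kW(x_0,\eta_0)$. Since $P>0$ and $\eta_k\ge0$, this gives both stability and convergence.~\hfill$\blacksquare$
\end{pf}

\begin{remark}
The tools are classical. Evaluating a quadratic form at a well-chosen vector is the idea behind the Schur complement lemma \citep[Appendix~A.5.5]{Boyd2004}. Condition \eqref{eq:lmi1} is the standard test for an ellipsoid to lie in a polyhedron \citep{Boyd1994}, and \eqref{eq:lmi2} is a tensor-product grouping as in \citet{Arino2007}. The saving comes from the choice of $v$, which keeps $\varphi_1$ and $\varphi_2$ whole, so that $V(\varphi_1)$ is never multiplied out.
\end{remark}

\begin{remark}\label{rem:statement}
Theorem~\ref{th:main} is Theorem~1 of \citet{Casas2026}, with the rate \eqref{eq:rate}, well-posedness and the endpoint $\theta=1/(1-\lambda)$ added. It departs from the printed statement in five other places.
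\begin{enumerate}[label=(\alph*)]
\item The block $(3,4)$ is printed as $\Omega_{3\bi}\tilde L_\bj^\top$. The dimensions call for $\Omega_{3\bi}\tilde L_\bj$, which is what the original proof uses.

\item The bound $\lambda<1$ is left implicit in the condition $\theta>1/(1-\lambda)$. It is necessary: if $\lambda>1$, then $x_0=0$ and $\eta_0>0$ give $\eta_1<0$, and the trajectory leaves $\mathcal{R}$.

\item Nonsingularity of $\tilde Z$ is presupposed by the printed gain formulas. It does not affect feasibility, since the strict LMIs \eqref{eq:lmi2} survive a small perturbation of $\tilde Z$.

\item The set $\mathcal{R}$ is printed with $\eta>0$, although $\eta_0=0$ is allowed. If $\eta_0>0$ and $\theta>1/(1-\lambda)$, Lemma~\ref{lem:eta} gives $\eta_k>0$ for all $k$, so the trajectory also stays in that smaller set.

\item The sums are printed over $(\bi,\bj)\in\mathscr{P}(\mathbf{m},\mathbf{n})$, for multi-indices $\mathbf{m},\mathbf{n}$ with nondecreasing entries, but the permutation set $\mathscr{P}$ is defined only for a single multi-index. We apply the ordering and the permutations to each pair $(m_\ell,n_\ell)$, which gives \eqref{eq:lmi2}. The original proof uses these LMIs only to assert that the interpolated matrix is negative definite. The last sentence of Theorem~\ref{th:main} covers every reading for which that assertion is true. Section~\ref{sec:numerical} shows that the literal index set is insufficient.
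\end{enumerate}
\end{remark}

The same vector also proves Corollary~1 of \citet{Casas2026}, in which the controller does not use $\hat\pi$.

\begin{corollary}
Theorem~\ref{th:main} remains true if $\tilde L_\bj=0$ for all $\bj$, the terms in $Q_\pi$ and $Q_\delta$ are deleted from \eqref{eq:gamma}, and the fourth and seventh block rows and columns are deleted from \eqref{eq:Phi}.
\end{corollary}
\begin{pf}
Delete $v_4$ and $v_7$. Since $\tilde L=0$, this removes exactly $\pi^\top Q_\pi\pi-\delta^\top Q_\delta\delta$ from $v^\top\Phi(x)v$, so \eqref{eq:identity} holds for the reduced trigger function. The rest of the proof, including Lemma~\ref{lem:eta}, is unchanged.~\hfill$\blacksquare$
\end{pf}

\section{Numerical results}\label{sec:numerical}

The following example supports Remark~\ref{rem:statement}(e) and plays no part in the proof. It can be checked by hand. Take $n=r=2$, $m=p=1$, $z_\ell=x_{(\ell)}$ and $\mathcal{D}_x=[-7,1]\times[-1,7]$. Let $\Omega_2=-1$ and
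\[
A_1(x)=a(x)I,\qquad a(x)=\frac{10+x_{(1)}-x_{(2)}}{8},
\]
and let the other four plant matrices be zero. Then $x_+=a(x)x$ for every input. Since $a(0)=5/4$, the origin is unstable.

Choose $\tilde K_\bj=0$, $\tilde L_\bj=0$, $X=\tilde Q_e=I$, $\tilde Q_x=2I$ and $\tilde Z=\tilde Q_\pi=\tilde Q_\delta=1$. The LMIs \eqref{eq:lmi1} hold because $\|b_j\|\le1$. The vertex values of $a$ are $a_\bi=\frac12+i_1-i_2$, and $\Phi_{\bi\bj}=F(a_\bi)$ for an affine matrix function $F$. For every $y=(y_1,\dots,y_7)$,
\begin{align*}
-y^\top F(a)y={}&(\tfrac12-a^2)\|y_1\|^2+\|y_2\|^2+y_3^2+y_4^2\\
&+\|y_5-ay_1\|^2+2\|y_6-\tfrac12y_1\|^2\\
&+(y_7-y_3)^2.
\end{align*}
Hence a sum of matrices $\Phi_{\bi\bj}$ is negative definite whenever the mean of $a_\bi$ over its terms lies in $[-\frac12,\frac12]$. Equivalently, it suffices that the mean of $i_1-i_2$ lie in $[-1,0]$.

The literal index set is $\mathbf{m},\mathbf{n}\in\{(0,0),(0,1),(1,1)\}$. If $\mathscr{P}(\mathbf{m},\mathbf{n})$ permutes the entries within each multi-index, or all four entries together, the mean of $i_1-i_2$ is zero by symmetry. If it exchanges $\mathbf{m}$ and $\mathbf{n}$, as a whole or coordinate by coordinate, the mean is
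\[
\tfrac12(m_1-m_2+n_1-n_2)\in[-1,0].
\]
In each case all the literal LMIs hold, although the plant cannot be stabilized. Condition \eqref{eq:lmi2} rejects the example. For $\mathbf{s}=(2,0)$ it requires $F(3/2)<0$, which is false.

\section{Conclusion}\label{sec:conclusion}

The co-design theorem of \citet{Casas2026}, stated with the conventions of Remark~\ref{rem:statement}, was derived from the scalar identity \eqref{eq:identity} and one induction. No transformation of the co-design matrix was needed. The argument retains the original gains, ETM and estimate of the region of attraction. It also shows that, on this estimate, the closed loop is well posed and the Lyapunov function decays geometrically.

\end{document}
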